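# Deep Neural Networks with Exchangeable Weights: Classification of Infinite-Width Limits, Universality of Training and Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the possible infinite-width limits of deep feedforward neural networks with independent layers and exchangeable hidden nodes. Within a layer, the weights may be dependent in any way, and their law may change arbitrarily with the width. Only their size is controlled. Every limit is built from a mean term and four random ingredients: jumps and Gaussian noise, each either shared by the nodes of a layer or private to one node. All combinations occur. Gaussian processes, stable processes, linear bottlenecks and the Gaussian process mixtures generated by per-node variances are special cases. We give a necessary and sufficient condition for a layer to converge. For smooth activation functions, we then prove that the layerwise limits at initialisation determine the limit of gradient descent with neural tangent learning rates, whether or not training is lazy. Finally, we show that the hidden kernels can respond to data exactly when a shared ingredient is present.

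## 1. Introduction

Neal (1996) showed that a wide neural network with independent Gaussian weights is close to a Gaussian process (GP). The result extends to deep networks (Matthews et al., 2018), and gradient descent from such weights is governed by the neural tangent kernel (NTK; Jacot et al., 2018). Neal also objected that this limit has no hidden features, and he began a search for priors that keep them.

That search has proceeded one model at a time. Independent heavy-tailed weights give stable processes (Der and Lee, 2006; Favaro et al., 2020). Bottlenecks give random kernels (Aitchison, 2020). Lee et al. (2023) attach a random variance to each node, and obtain mixtures of Gaussian processes (MoGP) indexed by Lévy measures. It has remained unclear what the complete list is, and what a limit at initialisation says about training.

The aim of this article is to answer both questions. We assume that the layers are independent and that the labels of the hidden nodes carry no information. We prove that, in every limit, the pre-activation of node $k$ has the form

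$$
\zeta_k=b_k+s_k\bar X+\underbrace{\sum_i u_{k,i}(X_i-\bar X)+\sum_i g_{k,i}G_i}_{\text{shared}}+\underbrace{\sum_i v_{k,i}(X_{k,i}-\bar X)+\sigma_kG'_k}_{\text{private}}. \tag{1}
$$

Here $X_i,X_{k,i}$ are independent draws from the population of activations of the previous layer, and $\bar X$ is the mean of that population. The $G_i,G'_k$ are independent centred Gaussians with its covariance. The coefficient vectors of different nodes are iid given a random law $Q$, which we call the *characteristic* of the layer. Our results are as follows.

- Every limit has the form (1), and every $Q$ occurs. The widths may diverge at arbitrary relative speeds (Theorems 1 and 2).
- A layer converges if and only if the mixed power sums of its weights converge (Theorem 3).
- The characteristics determine the limit of gradient descent (Theorem 4). In particular, layers that reproduce the GP limit also reproduce the NTK dynamics (Corollary 5).
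- The hidden kernels are frozen if and only if the shared terms vanish (Theorem 6).

**Some illustrative examples.** Table 1 lists four layers of width $p$. In the model of Lee et al. (2023), dependence between nodes and non-vanishing weights appear together. In general, either can occur without the other.

| Layer | Random terms in (1) | Dependent nodes | Non-vanishing weights | Kernel can move |
|---|---|---|---|---|
| iid Gaussian, or Haar orthogonal | $\sigma$ | No | No | No |
| Sparse, with density $c/p$ | $v$ | No | Yes | No |
| Gaussian factors of fixed rank | $g$ | Yes | No | Yes |
| Per-node variances, non-trivial Lévy measure | $u,\sigma$ | Yes | Yes | Yes |

*Table 1: Four models for a hidden layer placed above an iid Gaussian layer.*

**Organisation of the article.** Section 2 recalls the tools we use. Section 3 introduces the model and classifies single layers. Section 4 treats networks at initialisation, and Section 5 treats training. Section 6 works out examples, and Section 7 discusses related work. Most proofs are in the appendices.

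**Notations.** We write $\operatorname{avg}_j$ for an average over the nodes of a layer and $\Rightarrow$ for convergence in distribution. The symbol $|\cdot|$ is the Euclidean norm, which for tensors is the Hilbert–Schmidt norm. Constants $C$ never depend on the widths.

## 2. Background Material on Exchangeability and Convergence

We use the following standard facts.

**(F1)** Let $(Y_{p,k})_{k\le p}$ be exchangeable in a Polish space, with $p\to\infty$. The empirical measure converges in distribution to a random measure $\mu$ if and only if $(Y_{p,1},\dots,Y_{p,m})\Rightarrow\mathbf E[\mu^{\otimes m}]$ for all $m$ (Aldous, 1985, Section 7). Random probability measures are tight if their mean measures are.

**(F2)** Suppose that $Y_{p,i}$ converges in distribution for each $i$, and that $\lim_i\limsup_p\Pr(|Y_p-Y_{p,i}|>\epsilon)=0$ for all $\epsilon>0$. Then $Y_p$ converges in distribution, to the limit of those limits.

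**(F3)** Let $\mathcal W_2$ be the quadratic Wasserstein distance on $\mathbb R^n$. Laws with uniformly bounded fourth moments form a relatively compact set. If $\hat\eta_p$ is the empirical measure of $p$ iid draws from a square-integrable law $\eta$, then $\mathbf E\,\mathcal W_2^2(\hat\eta_p,\eta)\to0$.

**(F4)** (Khintchine–Kahane.) Let $\varepsilon_j$ be independent uniform signs, or independent standard Gaussians. For any seminorm and $r\ge2$,
$$\Big(\mathbf E\big\|\textstyle\sum_j\varepsilon_jy_j\big\|^r\Big)^{1/r}\le\sqrt r\,\Big(\mathbf E\big\|\textstyle\sum_j\varepsilon_jy_j\big\|^2\Big)^{1/2}.$$

We also use repeatedly that nonnegative random variables are tight if their conditional expectations are tight.

## 3. Statistical Model

### 3.1 Feedforward Neural Network

For an input $x\in\mathbb R^d$ and $l=1,\dots,L$, let

$$
Z^{(1)}_k(x)=B^{(1)}_k+\sum_{j=1}^dW^{(1)}_{jk}x_j,\qquad
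Z^{(l+1)}_k(x)=B^{(l+1)}_k+\sum_{j=1}^{p_l}W^{(l+1)}_{jk}\,\phi\big(Z^{(l)}_j(x)\big).
$$

We consider any sequence of such networks with $\min(p_1,\dots,p_{L+1})\to\infty$. The outputs are a fixed number of nodes of layer $L+1$. An arbitrary scalar read-out is included by repeating one column. We call $j$ a *sender* and $k$ a *receiver*.

### 3.2 Distribution of the Weights

Our structural assumption is the following.

**(E)** The layers $(W^{(l)},B^{(l)})$ are independent. The law of each is invariant under permutations of its receivers and, for $l\ge2$, under separate permutations of its senders.

The size of receiver $k$ is measured by

$$R_k^2=B_k^2+\Big(\sum_jW_{jk}\Big)^2+\sum_jW_{jk}^2 .$$

We assume that one of the following holds.

**(T)** $\phi$ is continuous and bounded, and $R^{(l)}_1$ is tight for each $l$.

**(M)** $\phi$ is continuous with polynomial growth, and $\operatorname{avg}_k(R_k^{(l)})^r$ is tight for all $l$ and $r\ge1$.

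Condition (M) implies that $R^{(l)}_1$ is tight. It concerns empirical moments only, so it allows per-node variances with infinite mean, such as the horseshoe.

### 3.3 Asymptotic Assumptions and Characteristics

For a layer $l\ge2$, define the mixed power sums

$$S_{k_1\dots k_r}=\sum_jW_{jk_1}\cdots W_{jk_r},\qquad r\ge1 .$$

Let $\mathbf S$ be the countable array of all biases and power sums, padded with zeros and given the product topology.

A *type* is a point $e=(b,s,u,g,v,\sigma)$ of $E=\mathbb R^2\times(\ell^2)^3\times[0,\infty)$. Types $e_1,e_2,\dots$ define an array $\mathbf S(e)$ by $B_k=b_k$, $S_k=s_k$ and

$$
\begin{aligned}
S_{kk'}&=\langle u_k,u_{k'}\rangle+\langle g_k,g_{k'}\rangle+\mathbf 1_{\{k=k'\}}\big(|v_k|^2+\sigma_k^2\big),\\
S_{k_1\dots k_r}&=\sum_iu_{k_1,i}\cdots u_{k_r,i}+\mathbf 1_{\{k_1=\dots=k_r\}}\sum_iv_{k_1,i}^{\,r},\qquad r\ge3 .
\end{aligned}\tag{2}
$$

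A *characteristic* is a random probability measure $Q$ on $E$. A layer *converges to* $Q$ if $\mathbf S\Rightarrow\mathbf S(e)$, where the $e_k$ are iid from $Q$ given $Q$. We identify characteristics that give the same law of $\mathbf S(e)$.

The first layer is said to converge to $Q^{(1)}$ if the empirical measure of its columns $(B_k,W_{1k},\dots,W_{dk})$ converges in distribution to a random measure $Q^{(1)}$ on $\mathbb R^{d+1}$.

**Theorem 1 (Limits of one layer).** *Consider layers with exchangeable senders and receivers, whose numbers both diverge.*

*(i) If $R_1$ is tight, then $\mathbf S$ is tight, and each of its subsequential limits is given by a characteristic.*

*(ii) Every characteristic $Q$ is the limit of such layers, for any diverging widths. If $Q$ almost surely has all moments finite, the layers can be chosen to satisfy the moment condition in (M).*

## 4. Infinite-Width Limit at Initialisation

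### 4.1 Statement of the Main Theorem

Fix inputs $x_1,\dots,x_n$ and regard each pre-activation as a vector in $\mathbb R^n$. The function $\phi$ and the addition of a bias act coordinatewise. Let $\mu_{\mathbf p}^{(l)}=\operatorname{avg}_k\delta_{Z_k^{(l)}}$.

Given independent $Q^{(1)},\dots,Q^{(L+1)}$, we define a Markov sequence of random measures. Let $\mu^{(1)}$ be the image of $Q^{(1)}$ under $(b,w)\mapsto(b+w\cdot x_a)_{a\le n}$. Given $\mu^{(l)}$, let $\eta$ be its image under $\phi$, with mean $\bar X$ and covariance $\Sigma$. Draw independently

$$X_i,X_{k,i}\sim\eta,\qquad G_i,G'_k\sim\mathcal N(0,\Sigma),\qquad e_k\sim Q^{(l+1)},$$

and define $\zeta_k$ by (1). Given $\eta$ and $e_k$, the series converge almost surely and in $L^2$. The $\zeta_k$ are iid given $\mu^{(l)}$, $Q^{(l+1)}$ and the shared variables $(X_i,G_i)_i$. Their conditional law is $\mu^{(l+1)}$.

**Theorem 2 (Classification).** *Assume (E), and either (T) or (M). Every subsequence has a further subsequence along which all layers converge. If layer $l$ converges to $Q^{(l)}$ for each $l$, then*

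$$\big(\mu_{\mathbf p}^{(1)},\dots,\mu_{\mathbf p}^{(L+1)}\big)\Rightarrow\big(\mu^{(1)},\dots,\mu^{(L+1)}\big),$$

*and $(Z^{(l)}_1,\dots,Z^{(l)}_m)\Rightarrow\mathbf E[(\mu^{(l)})^{\otimes m}]$ for all $l$ and $m$.*

By Theorem 1(ii), the list cannot be shortened. Some moment condition is needed for unbounded $\phi$: iid stable layers have tight $R_1$, but a deep ReLU network built from them diverges.

### 4.2 Proof of Theorem 2

The first assertion follows from Theorem 1(i) and (F1). The convergence of $\mu^{(1)}_{\mathbf p}$ follows from the continuous mapping theorem.

Write $h_j=\phi(Z_j^{(l)})$, and let $\eta_{\mathbf p}$ be the empirical measure of the $h_j$. By (E), we may write

$$Z_k^{(l+1)}=B_k+\sum_jW_{jk}h_{\tau(j)}, \tag{3}$$

where $\tau$ is a uniform permutation independent of everything else. Lemma 7 in Appendix A gives, for $r\ge2$,

$$\mathbf E_\tau|Z_k^{(l+1)}|^r\le CR_k^r\big(1+\operatorname{avg}_j|h_j|^r\big).$$

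Under (M), induction shows that all moments of every $\mu^{(l)}_{\mathbf p}$ are tight. Under either assumption, the fourth moment of $\eta_{\mathbf p}$ is therefore tight. By (F3), convergence up to layer $l$ implies that, jointly, $\eta_{\mathbf p}\Rightarrow\eta$ for $\mathcal W_2$.

By (3), the conditional law of layer $l+1$ depends on the earlier layers only through $\eta_{\mathbf p}$. By Skorokhod's representation, it suffices to treat deterministic $\eta_{\mathbf p}\to\eta$. A second use of that representation lets us assume $\mathbf S\to\mathbf S(e)$ almost surely. Lemma 8 and dominated convergence then give $(Z^{(l+1)}_k)_{k\le m}\Rightarrow(\zeta_k)_{k\le m}$ for every $m$. Now (F1) completes the induction. ∎

### 4.3 Necessity of the Convergence Criterion

The power sums contain nothing that a network cannot see.

**Theorem 3 (Converse).** *Place layers as in Theorem 1, with no assumption on their size, above a ReLU layer with iid $\mathcal N(0,1)$ weights and no bias. The outputs $(Z^{(2)}_k(x_a))_{k\le m,a\le n}$ converge in distribution for all $d$, $m$ and all finite sets of inputs if and only if $\mathbf S$ converges in distribution. Two sequences give the same limiting outputs if and only if they have the same characteristic.*

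## 5. Infinite-Width Limit under Training

In this section we assume (E), (M) and the following.

**(S)** $\phi$ is infinitely differentiable, and each derivative has polynomial growth.

This covers tanh, softplus, GELU and SiLU.

We use the NTK learning rates. That is, we replace the parameters by

$$W^{(1)}_{jk}+\theta^{(1)}_{jk},\qquad W^{(l+1)}_{jk}+p_l^{-1/2}\theta^{(l+1)}_{jk},\qquad B^{(l)}_k+\theta^{(l)}_k,$$

and train the vector $\theta$. Let $F(\theta)=(Z_k^{(L+1)}(x_a;\theta))_{k\le m,a\le n}$. The tangent kernel $\Theta(\theta)$ is the Gram matrix of the gradients of the coordinates of $F$. For $\ell_0,\ell_1,\ldots\in C^1(\mathbb R^{m\times n})$, set

$$\theta_0=0,\qquad\theta_{i+1}=\theta_i-\nabla(\ell_i\circ F)(\theta_i).$$

The functions $\ell_i$ encode the labels, mini-batches and step sizes. They may ignore some inputs, which then serve as test points.

**Theorem 4 (Universality of training).** *If layer $l$ converges to $Q^{(l)}$ for each $l$, then $(F(\theta_i),\Theta(\theta_i))_{i\le I}$ converges in distribution for every $I$. The limit depends on the initialisation only through $Q^{(1)},\dots,Q^{(L+1)}$.*

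Backpropagation uses the transposed weight matrices, so one might expect their spectra to matter. They do not, and their operator norms may even diverge. The proof reconstructs the trajectory from forward passes at Gaussian perturbations of the weights.

**Corollary 5 (GP layers give the NTK).** *Let the first layer be iid Gaussian. Suppose that, in every other layer, the pairs $(B_k,S_k)$ converge jointly to independent $\mathcal N(0,\sigma_b^2)\otimes\mathcal N(0,\sigma_w^2)$ pairs, and that in probability*

$$S_{11}\to\sigma_w^2,\qquad S_{12}\to0,\qquad\max_j|W_{j1}|\to0 .$$

*Then training has the same limit as with iid $\mathcal N(0,\sigma_w^2/p_l)$ weights and $\mathcal N(0,\sigma_b^2)$ biases in those layers.*

Indeed, these conditions say that $\mathbf S$ has the same limit as for the Gaussian layer. By Theorem 3, they hold exactly when the layer reproduces the GP limit. The training limit of the Gaussian network is the NTK dynamics (Jacot et al., 2018; Yang and Littwin, 2021).

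We now return to Neal's objection. Define the hidden kernels

$$K^{(l)}(x,x';\theta)=\operatorname{avg}_kZ_k^{(l)}(x;\theta)Z_k^{(l)}(x';\theta).$$

**Theorem 6 (Feature learning dichotomy).** *In the setting of Theorem 4, let $\phi$ be real-analytic and non-constant. Suppose that, at some input $x_0$, the measures $\mu^{(1)},\dots,\mu^{(L)}$ are almost surely atomless. The following are equivalent, where $l$ ranges over $2,\dots,L$.*

*(i) Almost surely, each $Q^{(l)}$ is carried by $\{u=g=0\}$.*

*(ii) For all inputs, each $\mu^{(l)}$ is a function of the characteristics. Equivalently, the limiting nodes of the layer are independent given the characteristics.*

*(iii) For all $l,x,x'$ and $\varrho>0$, in probability,*
$$\sup_{|\theta|\le\varrho}\big|K^{(l)}(x,x';\theta)-K^{(l)}(x,x';0)\big|\to0 .$$

The atomless condition holds, for instance, with independent non-degenerate Gaussian biases. Without shared terms, conditioning on data can only update the hyperparameters $Q^{(l)}$ of the hidden populations. Gradient descent, whose iterates have tight norms, then leaves the hidden kernels unchanged. With a shared term, a bounded displacement of $\theta$ changes one of them.

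## 6. Examples

### 6.1 Per-Node Variances

Lee et al. (2023) take $W_{jk}=\sqrt{\lambda_j}V_{jk}$ with iid $V_{jk}\sim\mathcal N(0,\sigma_v^2)$ and Gaussian biases. The $\lambda_j$ are iid, and their sum converges to an infinitely divisible law with location $a$ and Lévy measure $\rho$.

Let $\delta>0$ be a continuity point of $\rho$. The variances above $\delta$ converge to the points above $\delta$ of a Poisson process $(\tilde\lambda_i)$ with mean measure $\rho$. The sum of the others has mean tending to $a+\int_0^\delta x\rho(dx)$ (Kallenberg, 2002, Theorems 15.28 and 15.29), and variance at most $\delta$ times its mean. Letting $\delta\to0$ in the power sums gives

$$u_i=\tilde\lambda_i^{1/2}V_i,\qquad g=v=0,\qquad\sigma^2=a\sigma_v^2,\qquad s=\sum_iu_i+\sigma N,$$

with $N$ an independent standard Gaussian. The characteristic is the law of this type given $(\tilde\lambda_i)$. Hence $\mu^{(l+1)}$ is centred Gaussian, with covariance

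$$\sigma_b^2\mathbf 1\mathbf 1^T+a\sigma_v^2\int hh^T\eta(dh)+\sigma_v^2\sum_i\tilde\lambda_iX_iX_i^T .$$

This is their MoGP. The moment condition in (M) holds because $\mathbf E[R_k^r\mid\lambda]\le C(1+\sum_j\lambda_j)^{r/2}$. Theorem 2 thus gives their multi-input theorem with all widths diverging together.

### 6.2 Per-Node Scales with Stable Weights

The same authors suggest replacing Gaussian $V_{jk}$ by stable ones. Take $W_{jk}=\lambda_j^{1/\alpha}V_{jk}$ with $V_{jk}$ symmetric $\alpha$-stable, $\alpha<2$. Each column then consists of the increments of an independent stable process over intervals of lengths $\lambda_j$.

The long intervals give $u_i=\tilde\lambda_i^{1/\alpha}V_i$. The short ones give $v$, the jumps of a stable process on $[0,a]$, because independent processes have no common jumps. We have $g=0$ and $\sigma=0$, and $s$ is $\sum_iu_i$ plus the terminal value of that process. Theorem 2 applies for bounded continuous $\phi$.

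### 6.3 Low-Rank, Orthogonal and Sparse Layers

Let $W=UV^T/\sqrt{pr}$, where $U,V$ are standard Gaussian matrices with $r$ columns. For fixed $r$, we get $g\sim\mathcal N(0,I_r/r)$ and $s=\langle N,g\rangle$, with one standard Gaussian vector $N$ common to the layer.

If $r\to\infty$, however slowly, Corollary 5 applies, although the operator norm of a square layer is at least of order $\sqrt{p/r}$. It also applies to Haar orthogonal layers.

If standard Gaussian weights are retained independently with probability $c/p$, then $v$ consists of a Poisson number of Gaussians, and $s=\sum_iv_i$.

## 7. Discussion and Further Directions

**Exchangeable models.** Tsuchida et al. (2019) rescale one fixed infinite exchangeable array, which excludes jumps. Nait Saada et al. (2024) give sufficient conditions for width-dependent exchangeable weights to produce the GP. Celli (2026) and Giovagnini et al. (2026) give rates for independent weights. For per-node variances, Apollonio et al. (2025) study the posterior and the order of the iterated limits. We know of no earlier classification of all limits.

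**Representation theorems.** For one receiver, (1) is a form of Kallenberg's (1973) description of exchangeable sums. The first line of (2) refines the theorem of Dovbysh and Sudakov (1982). The distinction between shared and private jumps parallels that in exchangeable trait allocations (Campbell et al., 2018). The coupling in Lemma 8 follows an idea of Hájek (1961).

**Training dynamics.** Universality is known for iid non-Gaussian weights (Golikov and Yang, 2022), and the NTK limit for orthogonal weights (Huang et al., 2021). Non-lazy behaviour is known with bottlenecks (Liu et al., 2020; Littwin et al., 2021) and in shallow networks with unequal node scales (Caron et al., 2025). Yang and Hu (2021) classify scalings of an iid Gaussian initialisation. We fix the learning rates and classify initialisations.

Controlling a supremum over a ball by Gaussian smoothing is a PAC-Bayesian device (Catoni and Giulini, 2017). Contractions of derivative tensors were used for wide networks by Dyer and Gur-Ari (2020).

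**Open directions.** Theorem 4 concerns smooth activations and finitely many steps. It identifies the limit through an approximation scheme, not a closed equation. We do not treat ReLU training, other learning-rate scalings, or dependence between layers.

# Appendices

**Organisation of the appendices.** Appendix A contains three lemmas on exchangeable arrays. Appendix B gives smoothness estimates that do not depend on the dimension. Appendix C proves Theorems 1, 3, 4 and 6.

## A. Some Limit Theorems on Exchangeable Arrays

**Lemma 7 (Permuted sums).** *Let $r\ge2$, and let $\|\cdot\|\le\|\cdot\|_*$ be seminorms such that, for uniform signs and all finite families,*
$$\Big(\mathbf E\big\|\textstyle\sum_j\varepsilon_jy_j\big\|^r\Big)^{1/r}\le K\big(\textstyle\sum_j\|y_j\|_*^2\big)^{1/2}.$$
*Then, for $p\ge2$, $w\in\mathbb R^p$ and a uniform permutation $\tau$,*

$$\Big(\mathbf E\Big\|\sum_jw_jy_{\tau(j)}\Big\|^r\Big)^{1/r}\le\Big(\Big|\sum_jw_j\Big|+3K|w|\Big)\big(\operatorname{avg}_j\|y_j\|_*^r\big)^{1/r}.$$

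*Proof.* We have the identity

$$\sum_jw_jy_{\tau(j)}=\Big(\sum_jw_j\Big)\operatorname{avg}_jy_j+\frac1p\sum_{i<j}(w_i-w_j)(y_{\tau(i)}-y_{\tau(j)}).$$

A uniform matching with $\lfloor p/2\rfloor$ pairs contains any given pair with the same probability, which is at least $1/p$. The last term is therefore a multiple, by a factor at most one, of an average of sums over matchings.

Fix a matching. Swapping values within its pairs preserves the law of $\tau$, so we may insert independent signs. The hypothesis and Minkowski's inequality in $L^{r/2}$ bound the $L^r$ norm of the sum by

$$2K\Big(\sum_{\text{pairs}}(w_i-w_j)^2\Big)^{1/2}\big(\operatorname{avg}_j\|y_j\|_*^r\big)^{1/r}.$$

The sum over pairs is at most $2|w|^2$. ∎

By (F4), the lemma applies to Euclidean norms with $K=\sqrt r$.

**Lemma 8 (Finitely many receivers).** *Consider $m$ deterministic biases and columns whose array converges to that of types $e_1,\dots,e_m$. Let $h_1,\dots,h_p\in\mathbb R^n$ be deterministic, with empirical measures $\eta_p\to\eta$ in $\mathcal W_2$. Then $(B_k+\sum_jW_{jk}h_{\tau(j)})_{k\le m}\Rightarrow(\zeta_k)_{k\le m}$, as defined in (1).*

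*Proof.* The $R_k$ are bounded. Draw $p$ iid points from $\eta$, independently of $\tau$, and list them as $Y_1,\dots,Y_p$ in an order minimising $\sum_j|h_j-Y_j|^2$. The variables $X_j=Y_{\tau(j)}$ are iid with law $\eta$. By Lemma 7 and (F3),

$$\mathbf E\Big|\sum_jW_{jk}(h_{\tau(j)}-X_j)\Big|^2\le CR_k^2\,\mathbf E\,\mathcal W_2^2(\eta_p,\hat\eta_p)\to0 .$$

So we may consider $Z_k=B_k+\sum_jW_{jk}X_j$.

Suppose first that $\eta$ has bounded support, and let $X\sim\eta$. The mean of $Z_k$ is $B_k+S_k\bar X$. For $r\ge2$, independence gives the joint cumulants

$$\operatorname{cum}\big(Z_{k_1}(a_1),\dots,Z_{k_r}(a_r)\big)=S_{k_1\dots k_r}\operatorname{cum}\big(X(a_1),\dots,X(a_r)\big). \tag{4}$$

The $\zeta_k$ satisfy the same formulas with the array (2). They have sub-Gaussian tails by Hoeffding's inequality, so the method of moments applies.

In general, replace $X$ by $X\mathbf 1_{\{|X|\le M\}}$. This changes $Z_k$ by at most $R_k(\mathbf E|X|^2\mathbf 1_{\{|X|>M\}})^{1/2}$ in $L^2$. Writing the Gaussians as $\Sigma^{1/2}$ times standard ones shows that the change in $\zeta_k$ also vanishes as $M\to\infty$. Apply (F2). ∎

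For a finitely supported law $\nu$ of a bias and a column, let $\Lambda(\nu)$ be the law of the array of infinitely many iid draws from $\nu$. For a deterministic law $Q$ on $E$, let $\Lambda(Q)$ be the law of $\mathbf S(e)$.

**Lemma 9 (Representation).** *If $\Lambda(\nu_n)$ converges weakly, its limit is $\Lambda(Q)$ for some $Q$.*

*Proof.* We start with an observation. Let $y^n$ be random elements of $\ell^2$ with tight norms. Along a subsequence, they converge coordinatewise in distribution to some $y$, and $y\in\ell^2$ by Fatou's lemma. If $J_n\to\infty$ slowly enough, the truncation of $y^n$ to its first $J_n$ coordinates converges to $y$ in distribution for the norm topology. This can be done jointly with any other tight sequence.

*Shared senders.* Let $(b^n,w)\sim\nu_n$, view $w$ in $\ell^2$, and put $s^n=\sum_jw_j$ and $\kappa=(1+|w|^2)^{-1}$. The variables $b^n$, $s^n$ and $|w|$ are tight. The numbers $d_j=\mathbf E[\kappa w_j^2]$ sum to at most one. Relabel the senders so that they decrease, whence $d_j\le1/j$. Let $u^n$ be the truncation of $w$ at $J_n$ given by the observation, and let $w'=w-u^n$.

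*Shared directions.* The operator $\mathbf E[\kappa w'w'^T]$ has trace at most one and diagonal entries at most $1/J_n$. Let $\beta_{n,1}\ge\beta_{n,2}\ge\cdots$ be its eigenvalues, with orthonormal eigenbasis $(f_{n,i})_i$. Let $g^n$ be the truncation of $(\langle w',f_{n,i}\rangle)_i$ at a level $I_n\to\infty$ given by the observation.

*Private parts.* Let $v^n$ list the entries of $w'$ by decreasing modulus. Along a subsequence, $\beta_{n,i}\to\beta_i$ for each $i$, and

$$(b^n,s^n,u^n,g^n,v^n,|w'|^2)\Rightarrow(b,s,u,g,v,T),$$

in norm for $u^n,g^n$ and coordinatewise for $v^n$.

We claim that $T\ge|g|^2+|v|^2$. If $\beta_i=0$, then $g_i=0$, because $1/\kappa$ is tight. If $\beta_i>0$, then $\max_jf_{n,i}(j)^2\le1/(J_n\beta_{n,i})\to0$. Fix $I$, and take the vectors $f_{n,i}$ with $i\le I$ and $\beta_i>0$, together with any $I$ coordinate vectors. Their Gram matrix tends to the identity, uniformly in the choice of coordinates. Choosing those that carry the largest entries of $w'$ gives $T\ge\sum_{i\le I}(g_i^2+v_i^2)$, and the claim follows. Put $\sigma^2=T-|g|^2-|v|^2$, and let $Q$ be the law of the resulting type.

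*Identification of the array.* Each power sum of order at least two splits into a sum for $u^n$ and a sum for $w'$. The former converges to the $u$-term of (2). For two independent draws,

$$
\mathbf E\Big[\kappa_1\kappa_2\big(\langle w_1',w_2'\rangle-\langle g^n_1,g^n_2\rangle\big)^2\Big]=\sum_{i>I_n}\beta_{n,i}^2\le\frac1{I_n},
$$

$$
\mathbf E\Big[\kappa_1\kappa_2\sum_j(w'_{1j}w'_{2j})^2\Big]=\sum_{j>J_n}d_j^2\le\frac1{J_n}.
$$

The first bound and the definition of $\sigma$ identify the sums of order two. By the second bound and Cauchy–Schwarz, the $w'$-sums of order $r\ge3$ vanish unless all indices coincide. In that case they converge to $\sum_iv_i^r$, since $\sum_{i>I}|v^n_i|^r\le|w'|^rI^{1-r/2}$. These convergences hold jointly, so the limit is $\Lambda(Q)$. ∎

## B. Dimension-Free Smoothness Estimates

All functions in this appendix are smooth maps between Euclidean spaces, with derivatives of polynomial growth. Let $\gamma_t=\mathcal N(0,t\,\mathrm{Id})$ and $P_tF(\theta)=\int F(\theta+\xi)\gamma_t(d\xi)$. Let $\Delta$ be the Laplacian. For an integer $A\ge1$, define

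$$
\|F\|_{t,A}=\|F\|_{L^{1+A/t}(\gamma_t)},\qquad[F]_A=\sup_{0<t\le1}\|F\|_{t,A},\qquad N_A(F)=\sum_{i+2i'\le A}[\nabla^i\Delta^{i'}F]_A .
$$

These seminorms increase with $A$.

We shall use the following *contraction bound*. Suppose that tensors are contracted along pairs of indices, each pair joining two different tensors. Then the norm of the result is at most the product of their norms. To see this, merge two tensors at a time along all their common pairs, and apply Cauchy–Schwarz.

**Lemma 10.** *The following hold with constants independent of all dimensions.*

*(a) For $0\le t\le1$, $|P_tF(\theta)|\le e^{|\theta|^2/(2A)}[F]_A$.*

*(b) For uniform signs and $r\ge2$,*
$$\Big(\mathbf E\,N_A\big(\textstyle\sum_j\varepsilon_jF_j\big)^r\Big)^{1/r}\le C_{A,r}\Big(\sum_jN_{A+2}(F_j)^2\Big)^{1/2}.$$

*(c) For a fixed $\psi:\mathbb R^n\to\mathbb R$, there are $C,A'$, depending only on $\psi$ and $A$, such that*
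$$N_A\big(\psi(F_1,\dots,F_n)\big)\le C\Big(1+\sum_aN_{A'}(F_a)\Big)^{A'}.$$

*(d) If $h_1,\dots,h_p$ do not depend on the coordinates $\theta_1,\dots,\theta_p$, then*
$$N_A\Big(p^{-1/2}\sum_j\theta_jh_j\Big)\le C_A\big(\operatorname{avg}_jN_A(h_j)^2\big)^{1/2}.$$

*Proof.* Write $q=1+A/t$, so that $q\ge2$.

(a) We have $P_tF(\theta)=\int F(\xi)e^{\langle\xi,\theta\rangle/t-|\theta|^2/(2t)}\gamma_t(d\xi)$. The exponential has norm $e^{|\theta|^2/(2t(q-1))}=e^{|\theta|^2/(2A)}$ in the dual of $L^q(\gamma_t)$. Apply Hölder's inequality. The case $t=0$ follows by continuity.

(b) Nelson's (1973) hypercontractivity theorem concerns standard Gaussian vectors $Y,Y'$ with cross-covariance $c\,\mathrm{Id}$. It states that $\|\mathbf E[H(Y')\mid Y]\|_{L^q}\le\|H(Y')\|_{L^{q'}}$ whenever $q'-1\ge c^2(q-1)$. Taking $c^2=t/s$, and applying it to $|H|$, gives

$$\|P_{s-t}H\|_{t,A}\le\|H\|_{s,A},\qquad 0<t\le s .$$

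Since $F=P_{1-t}F-\frac12\int_t^1P_{s-t}\Delta F\,ds$, we obtain

$$[F]_A\le\|F\|_{1,A}+\frac12\int_0^1\|\Delta F\|_{s,A}\,ds . \tag{5}$$

Fubini's theorem, (F4) and Minkowski's inequality give

$$\Big(\mathbf E\big\|\textstyle\sum_j\varepsilon_jH_j\big\|_{L^q}^q\Big)^{1/q}\le\sqrt q\,\big(\textstyle\sum_j\|H_j\|_{L^q}^2\big)^{1/2}.$$

By (F4) again, the $r$-th moment satisfies the same bound with an extra factor $\sqrt r$. Apply (5) to $\sum_j\varepsilon_j\nabla^i\Delta^{i'}F_j$. The claim follows because $\int_0^1\sqrt{1+A/s}\,ds<\infty$.

(c) By the chain rule, $\nabla^i\Delta^{i'}\psi(F)$ is a finite sum whose form does not depend on the dimension. Each term is a derivative of $\psi$ times a contraction of derivatives of the $F_a$. A contracted pair that falls on a single factor is a Laplacian of that factor. All other pairs join different factors, so the contraction bound applies. Finally, Hölder's inequality gives $[H_1\cdots H_k]_A\le\prod_j[H_j]_{k(A+1)}$ for scalar functions.

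(d) The Laplacian acts only on the $h_j$. Put $H_j=\Delta^{i'}h_j$. The $i$-th derivative is $p^{-1/2}\sum_j\theta_j\nabla^iH_j$ plus $i$ terms, each of norm $(\operatorname{avg}_j|\nabla^{i-1}H_j|^2)^{1/2}$. Under $\gamma_t$, given the other coordinates, the first term is Gaussian. By (F4), its conditional $L^q$ norm is at most $\sqrt{qt}\,(\operatorname{avg}_j|\nabla^iH_j|^2)^{1/2}$, and $qt\le1+A$. Conclude with Minkowski's inequality in $L^{q/2}$. ∎

Part (a) and the identity $P_tF-F=\frac12\int_0^tP_s\Delta F\,ds$ give

$$|P_tF(\theta)-F(\theta)|+|\nabla P_tF(\theta)-\nabla F(\theta)|\le t\,e^{|\theta|^2}N_3(F). \tag{6}$$

**Proposition 11 (Width-independent smoothness).** *Assume (E), (M) and (S). For all $l,x,A,r$, the variables $\operatorname{avg}_kN_A(Z_k^{(l)}(x;\cdot))^r$ and $N_A(Z_1^{(l)}(x;\cdot))$ are tight.*

*Proof.* The first layer is affine in $\theta$, and $N_A(Z_k^{(1)})\le C(1+R_k^{(1)})$. Suppose the claim holds for layer $l$. By Lemma 10(c), it holds for the functions $h_j=\phi(Z_j^{(l)})$. As in (3), write

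$$Z^{(l+1)}_k=B_k+\sum_jW_{jk}h_{\tau(j)}+\theta^{(l+1)}_k+p_l^{-1/2}\sum_j\theta^{(l+1)}_{jk}h_j .$$

By Lemma 10(b), Lemma 7 applies to the pair $(N_A,N_{A+2})$. Lemma 10(d) controls the last two terms. For $r\ge2$, this gives

$$\mathbf E_\tau N_A(Z_k^{(l+1)})^r\le C(1+R_k^r)\big(1+\operatorname{avg}_jN_{A+2}(h_j)^r\big).$$

The right-hand side is tight for fixed $k$, and also after averaging over $k$. ∎

**Proposition 12 (Gaussian perturbations).** *In the setting of Theorem 4, let $\xi_1,\dots,\xi_M$ be centred, jointly Gaussian parameter vectors, independent of the initialisation. Suppose that $\operatorname{Cov}(\xi_\alpha,\xi_\beta)=\Gamma_{\alpha\beta}\,\mathrm{Id}$ for a fixed matrix $\Gamma$. Then Theorem 2 holds for the vectors $(Z_k^{(l)}(x_a;\xi_\alpha))_{a,\alpha}$, after adding to (1) a private centred Gaussian with covariance*

$$\Gamma_{\alpha\beta}\Big(1+\int h(a,\alpha)\,h(a',\beta)\,\eta(dh)\Big).$$

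*In the first layer, the added covariance is $\Gamma_{\alpha\beta}(1+x_a\cdot x_{a'})$.*

*Proof.* Given the previous layer, the perturbation adds to (3) Gaussian vectors that are iid over $k$ and independent of $(W,B,\tau)$. Their covariance is the one displayed, with $\eta_{\mathbf p}$ in place of $\eta$, and it is continuous for $\mathcal W_2$. They preserve exchangeability and the tightness of all empirical moments. The induction of Section 4.2 therefore applies in $\mathbb R^{n\times M}$, with these terms added to both sides of Lemma 8. ∎

## C. Proofs of the Main Theorems

### C.1 Proof of Theorem 1

(i) Tightness follows from $|S_{k_1\dots k_r}|\le R_{k_1}\cdots R_{k_r}$. Consider a subsequence along which $\mathbf S$ converges. Let $\nu$ be the empirical law of the biases and columns.

Sampling finitely many receivers with or without replacement makes no asymptotic difference. Hence $\mathbf E\Lambda(\nu)$ converges to the limiting law of $\mathbf S$. By (F1), along a further subsequence, $\Lambda(\nu)\Rightarrow\Lambda$ for a random measure $\Lambda$ whose mean is that law.

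Almost surely, $\Lambda$ lies in the closure of the set of all possible $\Lambda(\nu)$. By Lemma 9, it lies in the range of the continuous map $Q\mapsto\Lambda(Q)$ between Polish spaces. Such a map has a universally measurable right inverse on its range (Jankov–von Neumann; Kechris, 1995, Theorem 18.1). Applying it to $\Lambda$ gives the characteristic.

(ii) Draw $Q$, and then iid types $e_k$. With $p$ senders, let $J=\lfloor p^{1/4}\rfloor$. For large $p$, fill column $k$ in four disjoint blocks.

1. The first block contains $u_{k,1},\dots,u_{k,J}$.
2. The second has $J$ groups of $J$ senders. Every entry of group $i$ is $g_{k,i}/\sqrt J$.
3. The third has $J$ slots of length $2J$. The column picks one slot uniformly and independently. It places there $v_{k,1},\dots,v_{k,J}$ and $J$ copies of $\sigma_k/\sqrt J$, and leaves the other slots at zero.
4. All remaining entries are equal, and are chosen so that the column sums to $s_k$.

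The first three blocks involve at most $4J^2$ senders, so their sum is at most $2J|e_k|$ in modulus. The last block therefore has norm at most $CJp^{-1/2}|e_k|$, which tends to zero. Finitely many columns pick distinct slots with probability tending to one. Thus $\mathbf S\to\mathbf S(e)$ in probability when $B_k=b_k$.

A uniform permutation of the senders makes the layer exchangeable. The last assertion follows from $R_k\le C|e_k|$. ∎

### C.2 Proof of Theorem 3

If $\mathbf S$ converges, then Theorem 1(i) and Lemma 8 show, as in Section 4.2, that the outputs converge to a limit determined by the characteristic. This step needs no moment condition on the top layer.

Conversely, suppose that the outputs converge. Take the input $0$ and orthonormal inputs $x_1,\dots,x_n$. Then $Z^{(2)}_k(0)=B_k$. The activations at $x_1,\dots,x_n$ are iid over nodes and inputs, distributed as $H=\max(N,0)$ with $N$ standard Gaussian.

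By the Paley–Zygmund inequality, there is $c>0$ such that, given $W$,

$$|Z^{(2)}_1(x_1)-Z^{(2)}_1(x_2)|\ge c\,S_{11}^{1/2}$$

with probability at least $c$. So $S_{11}$ is tight. Then $Z^{(2)}_1(x_1)-B_1-S_1\mathbf EH$ is tight, and hence so is $S_1$. Thus $R_1$ is tight.

Consider any subsequential limit $\mathbf S(e)$. Given the types, the limiting vectors $(\zeta_k(x_a))_{k\le m}$, $a=1,2,\dots$, are iid. Their means are $b_k+s_k\mathbf EH$. As in (4), their cumulants of order $r\ge2$ are $\kappa_rS_{k_1\dots k_r}$, where $\kappa_r$ is the $r$-th cumulant of $H$.

No $\kappa_r$ vanishes. The even moments of $H$ are rational, and the odd ones are rational multiples of $\mathbf EH=(2\pi)^{-1/2}$. So $\kappa_r$ is a rational polynomial in $\mathbf EH$, with leading term $(-1)^{r-1}(r-1)!\,(\mathbf EH)^r$. It is non-zero because $\pi$ is transcendental.

By the law of large numbers, $\mathbf S(e)$ is therefore a fixed measurable function of the limiting outputs. Its law is determined by theirs, which proves both assertions. ∎

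### C.3 Proof of Theorem 4

By Proposition 11, $N_A(F)$ is tight for every $A$.

*Step 1: reduction to polynomials.* Fix $t\in(0,1]$. For a coordinate $f$ of $F$, let $T_i(f)=\int\nabla^if\,d\gamma_t$. The Hermite expansion of $f$ gives

$$P_tf(\theta)=\sum_{i\ge0}\frac{\langle T_i(f),\theta^{\otimes i}\rangle}{i!},\qquad\sum_{i\ge0}\frac{t^i|T_i(f)|^2}{i!}=\|f\|^2_{L^2(\gamma_t)}\le N_1(f)^2 . \tag{7}$$

In particular, $|T_i(f)|\le\sqrt{i!}\,t^{-i/2}N_1(f)$. Let $F^{t,D}$ be the first series truncated at degree $D$, coordinate by coordinate.

Work on the event $\{N_3(F)\le M\}$. By (6) and (7), we can make $F^{t,D}$ arbitrarily close to $F$ in $C^1$ on any given ball, by taking $t$ small and then $D$ large. These choices do not depend on the widths.

By Lemma 10(a), $F$, $\nabla F$ and $\nabla^2F$ are bounded on each ball in terms of $M$ and the radius. So $\theta_0,\dots,\theta_I$ lie in a ball whose radius $\varrho$ does not depend on the widths. Each $\nabla\ell_i$ is uniformly continuous on compact sets. By induction on $i$, a small $C^1$ change of $F$ on the ball of radius $\varrho+1$ changes the iterates, outputs and tangent kernels by a uniformly small amount. By (F2), it suffices to prove the theorem for gradient descent on $F^{t,D}$.

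*Step 2: reduction to trees.* Consider a finite tree whose vertices $\alpha$ are labelled by coordinates $f_\alpha$ of $F$. Its *value* is the contraction of the tensors $T_{\deg\alpha}(f_\alpha)$ along its edges. A rooted tree, with one additional free index at its root, similarly defines a vector.

We claim that each iterate is a finite linear combination of such vectors, with coefficients that are continuous functions of finitely many tree values. This holds for $\theta_0=0$. If it holds for $\theta_i$, multilinearity shows that $F^{t,D}(\theta_i)$ is a continuous function of tree values. It also shows that the gradient of each coordinate at $\theta_i$ is again such a combination. So the claim holds for $\theta_{i+1}$.

The inner product of two rooted-tree vectors is a tree value. The outputs and tangent kernels are therefore continuous functions of finitely many tree values, and these functions do not depend on the widths. It remains to show that tree values converge jointly.

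*Step 3: reduction to forward passes.* Fix a tree, and attach a small real number $\omega_{\alpha\beta}$ to each edge. Let $\xi_\alpha\sim\gamma_t$ be jointly Gaussian, with cross-covariance $\omega_{\alpha\beta}\,\mathrm{Id}$ along edges and zero otherwise. Define

$$\Psi(\omega)=\mathbf E_\xi\prod_\alpha f_\alpha(\xi_\alpha),$$

where the initialisation is held fixed.

By Gaussian integration by parts, differentiating in $\omega_{\alpha\beta}$ applies $\nabla_{\xi_\alpha}\cdot\nabla_{\xi_\beta}$ inside the expectation. At $\omega=0$ the $\xi_\alpha$ are independent. Hence the tree value is the derivative of $\Psi$ at $0$, taken once in every edge variable.

By the contraction bound and Hölder's inequality, every partial derivative of $\Psi$ is bounded near $0$ by a power of some $N_A(F)$. So the mixed finite difference with step $\delta$ approximates the tree value within $\delta$ times a tight variable. By (F2), it suffices to prove joint convergence of finitely many variables $\Psi(\omega)$, possibly for different trees.

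The product defining $\Psi(\omega)$ has a tight conditional second moment. Its average over $M'$ independent copies of $(\xi_\alpha)_\alpha$ therefore approximates $\Psi(\omega)$ in probability as $M'\to\infty$, uniformly in the widths. These averages are continuous functions of the values of $F$ at finitely many jointly Gaussian points. By Proposition 12, they converge jointly, and their limit depends only on the characteristics. A last application of (F2) completes the proof. ∎

### C.4 Proof of Theorem 6

That (i) implies (ii) is immediate from (1).

*(i) implies (iii).* Write $K=K^{(l)}(x,x';\cdot)$. By Proposition 11 and Lemma 10(c), every $N_A(K)$ is tight.

Let $\xi,\xi'$ be independent with law $\gamma_t$, and apply Proposition 12. There are no shared terms, so given the characteristics, the marginals for $\xi$ and $\xi'$ follow the same deterministic recursion. They therefore coincide. Since all empirical moments are tight, $K(\xi)-K(\xi')\to0$ in probability.

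As $\|K\|_{L^4(\gamma_t)}$ is tight, the variance of $K$ under $\gamma_t$ tends to zero in probability. By (7), applied to $K-\int K\,d\gamma_t$, the oscillation of $P_tK$ on any ball tends to zero. Letting $t\to0$ in (6) gives (iii).

*If (i) fails, so does (ii).* Choose $l$ such that, with positive probability, $Q=Q^{(l)}$ is not carried by $\{u=g=0\}$. Work on this event, at the input $x_0$, given $\mu^{(l-1)}$ and the characteristics. By (M) and Fatou's lemma, $Q$ and $\mu^{(l-1)}$ have all moments finite.

Write $X_i=\phi(Y_i)$ with $Y_i\sim\mu^{(l-1)}$. Since $\phi$ is analytic and non-constant, $X_i$ is atomless, $\phi'(Y_i)\neq0$ almost surely, and $G_i$ has positive variance.

The second moment of $\mu^{(l)}$ is a quadratic polynomial in $X_i$ with leading coefficient $\int u_i^2\,dQ$. It is likewise quadratic in $G_i$, with leading coefficient $\int g_i^2\,dQ$. One of these coefficients is positive, and the shared variables are independent. So the second moment is not constant, and (ii) fails.

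*If (i) fails, so does (iii).* Keep the same $l$, and let $K=K^{(l)}(x_0,x_0;\cdot)$. At $\theta=0$, the squared norm of its gradient with respect to the biases of layer $l-1$ is

$$4\operatorname{avg}_{k,k'}Z^{(l)}_kZ^{(l)}_{k'}U_{kk'},\qquad U_{kk'}=\sum_jW_{jk}W_{jk'}\,\phi'(Z_j^{(l-1)})^2 . \tag{8}$$

The summands have a tight empirical second moment, by (M) and Lemma 7. By exchangeability, the average is approximated in probability by an average over a large fixed number of disjoint pairs.

For $k\ne k'$, adjoin the column $(W_{jk}W_{jk'})_j$ with zero bias. By (2), its limiting type has $s=\langle u_k,u_{k'}\rangle+\langle g_k,g_{k'}\rangle$ and $u=(u_{k,i}u_{k',i})_i$, and its other components are zero. Apply Lemma 8 with the two-dimensional features $(\phi,\phi'^2)$. Jointly with the pre-activations,

$$U_{kk'}\Rightarrow\sum_iu_{k,i}u_{k',i}\,\phi'(Y_i)^2+\langle g_k,g_{k'}\rangle\int\phi'^2\,d\mu^{(l-1)} .$$

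By (F2) and the law of large numbers, (8) converges in distribution to

$$4\sum_i\phi'(Y_i)^2\big(\mathbf E'[\zeta_1u_{1,i}]\big)^2+4\Big(\int\phi'^2\,d\mu^{(l-1)}\Big)\sum_i\big(\mathbf E'[\zeta_1g_{1,i}]\big)^2,$$

where $\mathbf E'$ integrates over the type and the private variables only.

Now $\mathbf E'[\zeta_1u_{1,i}]$ is affine in $X_i$ with slope $\int u_i^2\,dQ$, and $\mathbf E'[\zeta_1g_{1,i}]$ is affine in $G_i$ with slope $\int g_i^2\,dQ$. The limit is therefore almost surely positive on our event, so $|\nabla K(0)|$ does not tend to zero in probability. By Lemma 10(a), $\sup_{|\theta|\le1}|\nabla^2K(\theta)|$ is tight. A Taylor expansion in the direction of $\nabla K(0)$ shows that (iii) fails. ∎
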